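# The Slope of the Learning Curve Sets the Price of Membership Inference Security

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference attacks (MIAs) test whether a record was used to train a model. This article bounds the cost of defeating all such attacks, on an arbitrary exchangeable data source, in terms of a single number. That number is the slope $\sigma_n=n(\ell_{n-1}-\ell_n)$, where $\ell_n$ is the best test log-loss attainable with $n$ records. We first construct a synthetic dataset on which every learning procedure has membership advantage at most $\sqrt{\sigma_n/2}$, while every statistic moves by at most twice its leave-one-out standard error. We then prove that test loss $\ell_n+(1+\varepsilon)\sigma_n$ can always be reached while memorizing at most $(1+1/\varepsilon)\sigma_n$ nats per record. Finally, we show that this threshold is exact: in the worst case over sources of vanishing slope, the least advantage compatible with loss $\ell_n+x\sigma_n$ is $(1-x)_+$. Nothing is assumed about dimension, smoothness or tails, and the best model may be far from the true distribution. The guarantees are averages over the source. A guarded variant of the synthetic dataset is secure under every distribution.

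## 1 Introduction

A trained model can reveal which individuals contributed to it (Shokri et al., 2017). Differential privacy (Dwork et al., 2006) prevents this on every dataset, often at a large cost in accuracy. It is natural to ask what the cost becomes when the only goal is to defeat MIAs on randomly sampled data.

Aubinais, Gassiat and Piantanida (2023) identified the divergence that determines the accuracy of the best attack. For discrete data with law $P=(p_1,\dots,p_K)$, they showed that the largest advantage over all learning procedures is of order $C_K(P)/\sqrt n$, where $C_K(P)=\sum_k\sqrt{p_k(1-p_k)}$. Discretizing the data therefore protects whatever is trained afterwards. They left open the optimization of the resulting trade-off between security and accuracy.

A general answer faces two obstacles. First, $C_K(P)$ is typically exponential in the dimension, so a secure discretization must erase most of each record. Second, on long-tailed data every nearly optimal learner has to memorize (Feldman, 2020; Brown et al., 2021). Some loss of accuracy is therefore unavoidable, and the question is how much.

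We show that the answer can be read from the **learning curve**. Draw the tangent to $j\mapsto\ell_j$ at the current sample size. It meets the vertical axis at height $\ell_n+\sigma_n$. Any loss above this height can be reached with memorization proportional to $\sigma_n$. Any loss below it may require exposing a constant fraction of the training set, however small $\sigma_n$ is.

### 1.1 Contributions

- **Privacy by design on any data space.** We replace the records one at a time by draws from the best model trained on the others. Every procedure run on the result memorizes at most $\sigma_n$ nats per record, and every stable statistic is preserved (Theorem 6). A guard makes the security guarantee independent of the assumed source (Corollary 7).

- **A universal upper bound on necessary memorization.** On every source, one can come within $(1+\varepsilon)\sigma_n$ of the optimal log-loss while memorizing at most $(1+1/\varepsilon)\sigma_n$ nats per record (Theorem 8).

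- **The exact worst-case trade-off.** Over sources of slope at most $\sigma$, the advantage needed to reach loss $\ell_n+x\sigma_n$ is $(1-x)_+$, up to an error of $2\sigma^{1/3}$ (Theorem 10).

- **Optimality of the square-root rate.** For discrete distributions, every rate-optimal learner has advantage at least of order $\sqrt{\sigma_n}$ (Theorem 11).

### 1.2 Related Works

**Defenses Against MIAs.** Izzo et al. (2022) and Xiao and Devadas (2023) add noise calibrated to the variability of a given procedure, at a cost that depends on the geometry of its output. Posterior sampling is differentially private for bounded log-likelihoods (Wang et al., 2015), and its average leakage is tied to its generalization gap (Wang et al., 2016). The natural bound on its memorization is the whole reducible loss $\ell_{n-1}-\ell_\infty$. This can be arbitrarily larger than $\sigma_n$, and posterior sampling is then insecure (Example 5).

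**Memorization Effects.** We use the average-case setting and the measure of memorization of Brown et al. (2021). Feldman, Kornowski and Lyu (2025) and Feldman, Lyu and Talwar (2026) prove nearly matching upper and lower bounds for cluster classification, mean estimation, selection and principal component analysis. Ngampruetikorn and Schwab (2022) compute the optimal information trade-off for Gaussian linear regression. These results concern specific problems. We know of no earlier bound in terms of the slope that holds for every source. The information-theoretic view of learning curves follows Bialek et al. (2001).

**Synthetic Data and Techniques.** Releasing draws from a predictive distribution was proposed by Rubin (1993). Our construction is related to iterated learning (Griffiths and Kalish, 2007) and predictive resampling (Fong et al., 2023). Leave-one-out information bounds come from Raginsky et al. (2016) and Feldman and Steinke (2018). The inequality for products of projections in the proof of Theorem 6 is a form of the union bound of Gao (2015). The proof of Theorem 8 adjoins conditionally independent copies, in the spirit of Zhang and Yeung (1998).

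## 2 Background and Problem Setup

Records take values in a standard Borel space $\mathcal Z$, and logarithms are natural. A **source** is a probability measure $\pi$ on the set of distributions on $\mathcal Z$. First $P$ is drawn from $\pi$, and then $z_1,z_2,\dots$ are drawn independently from $P$. By de Finetti's theorem, this covers every infinite exchangeable sequence.

The training set is $S=(z_1,\dots,z_n)$, the test point is $z_{n+1}$, and $S^{-i}$ denotes $S$ without $z_i$. A **learning procedure** $\mathcal A$ is a Markov kernel that maps $S$ to an output $\hat\theta$ in a standard Borel space. It may depend on $\pi$, but not on $P$.

Let $p_j(\cdot\mid z_1,\dots,z_j)$ be the conditional law of $z_{j+1}$ given the first $j$ records. We fix a version that is defined everywhere and symmetric in its arguments. Under log-loss, this is the best model that can be trained on $j$ records. Its expected test loss is $\ell_j=H(z_{j+1}\mid z_1,\dots,z_j)$.

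**Definition 1 (Slope).** The slope of the source at sample size $n$ is
$$\sigma_n=\sigma_n(\pi):=n\,\mathbb E\,\mathrm{KL}\big(p_n(\cdot\mid S)\,\|\,p_{n-1}(\cdot\mid S^{-n})\big).$$

**Definition 2 (Excess loss).** If $\hat\theta$ specifies a distribution $q_{\hat\theta}$ on $\mathcal Z$, the excess loss of $\mathcal A$ is
$$\mathrm{Exc}_n(\pi,\mathcal A):=\mathbb E\,\mathrm{KL}\big(p_n(\cdot\mid S)\,\|\,q_{\hat\theta}\big).$$

When the entropies are finite, $\sigma_n=n(\ell_{n-1}-\ell_n)$ and the expected test loss of $q_{\hat\theta}$ is $\ell_n+\mathrm{Exc}_n$. The benchmark is thus the best model that $n$ records allow, which need not be close to $P$.

**Definition 3 (Advantage and memorization).** Let $J$ be an independent uniform index in $\{1,\dots,n\}$. We set
$$\Delta_n(P,\mathcal A):=\big\|\mathcal L(\hat\theta,z_J\mid P)-\mathcal L(\hat\theta,z_{n+1}\mid P)\big\|_{TV},$$
$$\Delta_n(\pi,\mathcal A):=\mathbb E_{P\sim\pi}\,\Delta_n(P,\mathcal A),\qquad \mathrm{Mem}_n(\pi,\mathcal A):=\frac1n I(\hat\theta;S\mid P).$$

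The advantage is the largest gap between the true positive rate (TPR) and the false positive rate (FPR) of an attacker who knows $P$, $\mathcal A$ and $\hat\theta$. For symmetric procedures it is the balanced case of the quantity $\Delta_{\nu,\lambda,n}$ of Aubinais et al. (2023). Their other cases have the form $\sup_B[Q(B)-\gamma Q'(B)]$ with $\gamma\ge1$, for the same two laws in some order. Their security score is therefore at least $1-\Delta_n(P,\mathcal A)$ for all $\nu$ and $\lambda$.

The following facts are standard. We prove them in Appendix A.

**Lemma 4.** *(a) Let $V$ be a random variable such that $z_1,\dots,z_n$ are independent given $V$, and $\hat\theta$ is independent of $V$ given $S$. (For instance, $V=P$.) Then*
$$\sum_{i=1}^n I(\hat\theta;z_i\mid V)\le I(\hat\theta;S\mid V)\le\sum_{i=1}^n I(\hat\theta;z_i\mid S^{-i}).$$

*(b) We have $\Delta_n(\pi,\mathcal A)\le\sqrt{\mathrm{Mem}_n(\pi,\mathcal A)/2}$. The rates of any attack, averaged over $\pi$, satisfy*
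$$\mathrm{TPR}\cdot\log(1/\mathrm{FPR})\le\mathrm{Mem}_n(\pi,\mathcal A)+\log2.$$

## 3 One Sweep Makes Every Learning Procedure Secure

In this section we build a replacement for discretization. Proofs are in Appendix B.

**Definition 5 (Sweep).** Set $(x_1,\dots,x_n)=S$. For $j=n+1,\dots,2n+1$, use fresh randomness to draw
$$x_j\sim p_n(\cdot\mid x_{j-n},\dots,x_{j-1}).$$
The **swept dataset** is $\tilde S=(x_{n+2},\dots,x_{2n+1})$.

Each step trains on the current $n$ records, generates a new one and discards the oldest. Discarding keeps the training set at size $n$, which is why only the slope at $n$ enters the bounds.

**Theorem 6 (Privacy by design).** *For every source and every $n\ge1$, the following hold.*

*(i) $\tilde S$ and $S$ have the same unconditional law.*

*(ii) If $\mathcal A$ applies an arbitrary learning procedure to $\tilde S$, then*
$$\mathrm{Mem}_n(\pi,\mathcal A)\le\sigma_n,\qquad\Delta_n(\pi,\mathcal A)\le\sqrt{\sigma_n/2}.$$

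*(iii) Let $f(S)$ be a square-integrable statistic with values in a separable real Hilbert space. For all measurable $g_1,\dots,g_n$,*
$$\mathbb E\|f(\tilde S)-f(S)\|^2\le4\sum_{i=1}^n\mathbb E\|f(S)-g_i(S^{-i})\|^2.\tag{1}$$

When $g_i$ is the same statistic computed without $z_i$, the sum in (1) is a jackknife-type variance. The sweep does not depend on $f$, so one release serves every analysis.

**Example 1 (Empirical means).** Let $n\ge2$, let $f(S)=\frac1n\sum_iL(z_i)$, and let $v=\mathbb E\|L(z_1)-\mathbb E[L(z_1)\mid P]\|^2$. With $g_i$ the mean over the other records, (1) gives
$$\mathbb E\|f(\tilde S)-f(S)\|^2\le\frac{4v}{n-1}.$$
Replacing $S$ by a fresh real sample from $P$ would give $2v/n$.

**Example 2 (Retraining).** Let $f(S)=\mathbb E[\psi(P)\mid S]$ be the optimal estimator of a square-integrable Hilbert-valued target $\psi(P)$. Let $R_j$ be the optimal squared risk with $j$ records. Taking $g_i=\mathbb E[\psi(P)\mid S^{-i}]$ and using orthogonality, we get
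$$\mathbb E\|f(\tilde S)-\psi(P)\|^2\le R_n+4n(R_{n-1}-R_n).$$
Each such task pays at most four times the slope of its own learning curve.

**Example 3 (Binary attributes).** Let a record consist of $d$ independent bits, whose biases are independent and uniform on $[0,1]$. Releasing $S$ has advantage at least $1-n(2/3)^d$, so the raw data need exponentially many records to be secure by design. Slopes add over independent components, so (6) in Appendix D gives $\sigma_n\le d/n$. After one sweep, every procedure has advantage at most $\sqrt{d/(2n)}$.

Theorem 6 averages over $\pi$. The next result shows that a wrong choice of $\pi$ need not harm security. It uses the paired samples of Steinke and Zakynthinou (2020).

**Corollary 7 (Security under every distribution).** *For every $\tau>0$, there is a procedure $\mathcal G$ on $2n$ records that either abstains or releases the sweep of a random half, and that satisfies*
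$$\Delta_{2n}(P,\mathcal G)\le\tau+n^{-1/2}\quad\text{for every distribution }P.$$
*When $P\sim\pi$, it abstains with probability at most $\sigma_n/(2\tau^2)$.*

## 4 The Price of Security Is One Slope

We now turn to log-loss. Inequality (1) does not control it, because an error on a very rare event can be arbitrarily costly. Proofs are in Appendix C.

### 4.1 Above the Tangent

Let $T=(x_{n+1},\dots,x_{2n+1})$ collect the records generated by the sweep. Draw $k$ further records $y_1,\dots,y_k$ independently from $p_n(\cdot\mid S)$. The procedure $\mathcal A_k$ releases
$$\hat\theta=(T,y_1,\dots,y_k),\qquad q_{\hat\theta}=\mathcal L(z_{n+1}\mid\hat\theta).$$

**Theorem 8 (Universal bound on necessary memorization).** *For every source, every $n\ge1$ and every $\varepsilon>0$, the choice $k=\lceil n/\varepsilon\rceil-1$ gives*
$$\mathrm{Exc}_n(\pi,\mathcal A_k)\le(1+\varepsilon)\,\sigma_n,\qquad\mathrm{Mem}_n(\pi,\mathcal A_k)\le\Big(1+\frac1\varepsilon\Big)\sigma_n.$$
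*In particular, excess loss $2\sigma_n$ is always compatible with advantage $\sqrt{\sigma_n}$.*

The proof rests on the invariance of the sweep under time reversal. Read forwards, the sweep shows that $T$ reveals little about any one record. Read backwards, it shows that once $T$ is known, $m$ draws from the optimal model carry at most $(n+m)\sigma_n$ further nats about $S$. The $k$ released draws amortize the term $n\sigma_n$, and the test point plays the role of the next draw.

**Example 4 (Scaling laws).** Suppose that $\ell_j=\ell_\infty+Aj^{-s}$ with $A,s>0$, the form observed for language models (Kaplan et al., 2020). Then $\sigma_n=(s+o(1))An^{-s}$. With $\varepsilon=\sqrt{\sigma_n}$, Theorem 8 gives vanishing advantage and test loss at most
$$\ell_\infty+(1+s+o(1))An^{-s}.$$
Security therefore costs at most a factor $(1+s)^{1/s}+o(1)$ in sample size. This factor is smaller than $e$ for every exponent $s$.

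### 4.2 Below the Tangent

The extremal source is a simple version of the long-tail model of Feldman (2020). In the **random-label source** with $M$ cells, $\omega_1,\dots,\omega_M$ are independent fair bits and $P$ is uniform on $\{(u,\omega_u):1\le u\le M\}$.

**Proposition 9.** *Consider the random-label source with $h:=n/M\le1$. Then $\sigma_n\le h\log2$. If $x\in[0,1]$ and $\mathrm{Exc}_n(\pi,\mathcal A)\le x\sigma_n$, an attack that thresholds the confidence of the model achieves*
$$\mathrm{TPR}\ge1-x-3h^{1/3},\qquad\mathrm{FPR}\le3h^{1/3}.$$

By Lemma 4(b), for fixed $x<1$ the memorization must tend to infinity as $h\to0$, although $\sigma_n\to0$. The factor $1+\varepsilon$ in Theorem 8 therefore cannot be replaced by any constant below $1$. Together, the two results determine the whole trade-off.

**Theorem 10 (Exact worst-case trade-off).** *For all $n\ge1$, $x\ge0$ and $\sigma>0$,*
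$$(1-x)_+\;\le\;\sup_{\pi:\ \sigma_n(\pi)\le\sigma}\ \ \inf_{\mathcal A:\ \mathrm{Exc}_n(\pi,\mathcal A)\le x\sigma_n(\pi)}\Delta_n(\pi,\mathcal A)\;\le\;(1-x)_++2\sigma^{1/3},$$
*where the supremum is over all data spaces and sources.*

**Example 5 (Structure with a long tail).** Let each record combine the attributes of Example 3 with an independent random-label component, where $d\ll n\ll M$. The best model remains about $\log2$ nats away from $P$. Releasing it gives advantage $1-o(1)$, since it lists the observed cells. A posterior sample has advantage at least $1/2-o(1)$, since it labels all members correctly and only about half of the non-members. Yet $\sigma_n\le d/n+n/M$ tends to zero, so Theorem 8 gives vanishing advantage and vanishing excess loss.

## 5 Some Leakage Is Unavoidable

We return to the discrete setting of Aubinais et al. (2023). The proof, in Appendix D, is a fingerprinting argument with a conjugate prior, as in Steinke and Ullman (2017).

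**Theorem 11.** *There is a universal constant $c>0$ with the following property. Let $\pi$ be uniform over the distributions on $K\ge2$ points.*

*(i) If $\mathbb E\|q_{\hat\theta}-P\|_{TV}\le\alpha$ with $0<\alpha\le c$, then $\Delta_n(\pi,\mathcal A)\ge cK/(\alpha n)$.*

*(ii) If $x\ge0$, $\mathrm{Exc}_n(\pi,\mathcal A)\le x\sigma_n$ and $(1+x)K\le c^2n$, then*
$$\Delta_n(\pi,\mathcal A)\ge c\sqrt{\frac{K}{(1+x)n}}\ge c\sqrt{\frac{\sigma_n}{1+x}}.$$

Since $C_K(P)\le\sqrt K$, every rate-optimal learner on this source leaks as much as the worst procedure, up to a constant. Part (ii) shows that the order $\sqrt{\sigma_n}$ in Theorem 8 is optimal. The same holds for Theorem 6. Indeed, by Example 1, the frequencies of any release satisfying (1) estimate $P$ with error $O(\sqrt{K/n})$, so part (i) applies.

## 6 Summary and Discussion

The marginal value of data bounds what a learner has to reveal about it. When the learning curve is locally flat, one synthetic release protects every procedure trained on it and preserves every stable statistic. In the worst case, the price of security in log-loss is exactly the slope.

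The results have several limits. They control averages over records, so they do not provide differential privacy, and a few unusual individuals may remain exposed. The accuracy guarantees require the optimal predictor of the source. The sweep needs only $n+1$ draws from this predictor, but we do not claim that the guard of Corollary 7 or the final model of Theorem 8 can be computed efficiently. When $\sigma_n$ is large, as may happen when records are long documents, only the memorization bound and its consequence at small false positive rates are informative. Finally, optimality is in the worst case, and particular sources may allow a better trade-off.

It remains open whether the factor $1/\varepsilon$ in Theorem 8 is necessary, and how the sweep behaves with an approximately optimal predictor.

## Appendix A. Proofs of Section 2

We use the chain rule, the data processing inequality, Pinsker's inequality, and the following variational bound (see Polyanskiy and Wu, 2025). For every Markov kernel $r$,
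$$I(A;B\mid C)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(A\mid B,C)\,\|\,r(\cdot\mid C)\big),\tag{2}$$
with equality when $r(\cdot\mid C)=\mathcal L(A\mid C)$.

**Proof of Lemma 4.** (a) For any set $D$ of indices not containing $i$, conditional independence gives $I(\hat\theta;z_i\mid V,z_D)=I(\hat\theta,z_D;z_i\mid V)$. This quantity is nondecreasing in $D$, so
$$I(\hat\theta;z_i\mid V)\le I(\hat\theta;z_i\mid V,z_{<i})\le I(\hat\theta;z_i\mid V,S^{-i}).$$
The middle terms sum to $I(\hat\theta;S\mid V)$. Since $I(\hat\theta;V\mid S)=0$, the last term is at most
$$I(\hat\theta;z_i,V\mid S^{-i})=I(\hat\theta;z_i\mid S^{-i}).$$

(b) The KL divergence of $\mathcal L(J,P,\hat\theta,z_J)$ from $\mathcal L(J,P,\hat\theta,z_{n+1})$ equals $\frac1n\sum_iI(\hat\theta;z_i\mid P)$. By (a), it is at most $\mathrm{Mem}_n$. After $J$ is discarded, the total variation distance between the two laws is $\Delta_n(\pi,\mathcal A)$, so Pinsker's inequality gives the first claim. For the second, apply data processing to the decision of the attack, and use $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\ge a\log(1/b)-\log2$. ∎

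## Appendix B. Proofs of Section 3

Put $\delta=\sigma_n/n$, and let $\mu$ be the law of $(z_1,\dots,z_{n+1})$. Write $X=(x_1,\dots,x_{2n+1})=(S,T)$, where $T=(x_{n+1},\dots,x_{2n+1})$. A superscript $-i$ means that $x_i$ is omitted.

**Lemma 12.** *(a) Any $n+1$ consecutive terms of $X$ have law $\mu$.*

*(b) The reversed sequence $(x_{2n+1},\dots,x_1)$ has the same law as $X$.*

*(c) If $i<j$ and $j>n$, then $I(x_j;x_i\mid x_{<j}^{-i})\le\delta$. This quantity is zero if $j>i+n$.*

*(d) If $j<i\le n$, then $I(x_j;x_i\mid x_{>j}^{-i})\le\delta$.*

**Proof.** (a) If $(x_{j-n},\dots,x_{j-1})$ has the law of $S$, then $(x_{j-n},\dots,x_j)$ has law $\mu$. By exchangeability, its last $n$ terms again have the law of $S$. The claim follows by induction.

(b) The successive windows of length $n$ form a Markov chain, and the reversal of a Markov chain is a Markov chain. The reversed sequence is therefore Markov of order $n$. By (a) and exchangeability, its windows of length $n+1$ have law $\mu$. These two properties determine its law, and $X$ has both.

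(c) The law of $x_j$ given $x_{<j}$ is $p_n(\cdot\mid w)$, where $w=(x_{j-n},\dots,x_{j-1})$. If $j>i+n$, then $x_i$ is not a coordinate of $w$ and the information is zero. Otherwise, apply (2) with $r=p_{n-1}(\cdot\mid w^{-i})$. The window $w$ has the law of $S$, which is exchangeable, so the resulting bound equals $\delta$.

(d) Apply (c) to the reversed sequence. There $x_j$ has index $2n+2-j>n$ and comes after $x_i$. ∎

**Proof of Theorem 6.** Part (i) follows from Lemma 12(a).

For (ii), fix $i\le n$. By the chain rule and Lemma 12(c),
$$I(T;z_i\mid S^{-i})=\sum_{j=n+1}^{2n+1}I(x_j;x_i\mid x_{<j}^{-i})\le i\delta\le\sigma_n.\tag{3}$$
The output of $\mathcal A$ is a randomized function of $T$, so data processing and Lemma 4 give (ii).

For (iii), we view the sweep as a Gibbs sampler for $\mu$ on slots $0,1,\dots,n$. Start from $(z_{n+1},z_1,\dots,z_n)$, which has law $\mu$. For $i=0,\dots,n$ in turn, redraw slot $i$ from its conditional law given the other slots. At step $i$ the other slots hold $x_{i+1},\dots,x_{n+i}$ in some order. Since $p_n$ is symmetric, the new value can be taken to be $x_{n+i+1}$. Each step preserves $\mu$, and at the end slots $1,\dots,n$ hold $\tilde S$.

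Regard $f$ as an element of the Hilbert-valued space $L^2(\mu)$ that ignores slot $0$. Let $\Pi_i$ be the conditional expectation given all slots other than $i$. It is an orthogonal projection, and it is the transition operator of step $i$. Define
$$v_{-1}=f,\qquad v_i=\Pi_iv_{i-1},\qquad D=\langle f,f-v_n\rangle,\qquad W=\sum_{i=0}^n\|f-\Pi_if\|^2,$$
with inner products and norms taken in $L^2(\mu)$. The $\Pi_i$ are self-adjoint, so the left side of (1) equals
$$2\|f\|^2-2\langle f,\Pi_0\cdots\Pi_nf\rangle=2D.$$

The increment $e_i=v_{i-1}-v_i$ is orthogonal to the range of $\Pi_i$. By Pythagoras' theorem,
$$\sum_{i=0}^n\|e_i\|^2=\|f\|^2-\|v_n\|^2=2D-\|f-v_n\|^2\le2D.$$
By the Cauchy–Schwarz inequality,
$$D=\sum_{i=0}^n\langle f-\Pi_if,e_i\rangle\le\sqrt{2DW},$$
and hence $2D\le4W$. Finally, $\Pi_0f=f$. For $i\ge1$, $\Pi_if$ is the best approximation of $f$ by a function that ignores slot $i$, so $\|f-\Pi_if\|^2$ is at most the $i$-th term of the sum in (1). ∎

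**Proof of Corollary 7.** Arrange the $2n$ records in $n$ pairs, and call this array $U$. Select one record from each pair, uniformly and independently, to form $S$. Let $\tilde S$ be its sweep, and define
$$\Gamma(u)=\frac1nI(\tilde S;S\mid U=u).$$
The function $\Gamma$ depends on the kernel $p_n$, but not on $P$. The procedure $\mathcal G$ releases $\tilde S$ on the event $E=\{\Gamma(U)\le2\tau^2\}$, and a symbol $\bot$ otherwise.

When $P\sim\pi$, Lemma 4(a) with $V=U$ and inequality (3) give $\mathbb E\,\Gamma(U)\le\sigma_n$. Markov's inequality then bounds the probability of abstention.

Now fix any $P$ and any attack $\phi$ with values in $\{0,1\}$. Let $a$ and $b$ be the averages of $\phi(\tilde S,\cdot)$ over the selected and the unselected records, and let $\bar\phi=\int\phi(\tilde S,z)\,dP(z)$. Given $U$, Pinsker's inequality and the first inequality of Lemma 4(a) yield
$$\mathbb E\Big[a-\frac{a+b}2\,\Big|\,U\Big]\le\sqrt{\Gamma(U)/2}.$$
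The unselected records are i.i.d. from $P$ and independent of $\tilde S$, so $\mathbb E|b-\bar\phi|\le1/(2\sqrt n)$. The contribution of $E$ to the advantage is therefore
$$\mathbb E\Big[1_E\Big(\frac{a+b}2-\bar\phi\Big)\Big]=\mathbb E\Big[1_E\,\frac{a-b}2\Big]+\mathbb E\big[1_E(b-\bar\phi)\big]\le\tau+\frac1{2\sqrt n}.$$
The contribution of $E^c$ is at most the mean absolute deviation of the average of the fixed function $\phi(\bot,\cdot)$ over $2n$ records. This is at most $1/(2\sqrt{2n})$. ∎

## Appendix C. Proofs of Section 4

**Proof of Theorem 8.** Given $X$, let $y_1,y_2,\dots$ be i.i.d. with law $p_n(\cdot\mid S)$, and write $Y_m=(y_1,\dots,y_m)$. For $i\le n$, apply (2) with $r=p_{n-1}(\cdot\mid S^{-i})$ to each term of the chain rule. This gives
$$I(Y_m;x_i\mid X^{-i})=\sum_{t=1}^mI(y_t;x_i\mid X^{-i},Y_{t-1})\le m\delta.\tag{4}$$

*Memorization.* By (3) and (4), $I(T,Y_k;z_i\mid S^{-i})\le\sigma_n+k\delta$ for each $i$. Since $k\le n/\varepsilon$, Lemma 4(a) gives $\mathrm{Mem}_n\le(1+1/\varepsilon)\sigma_n$.

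*Excess loss.* We expand over $x_n,x_{n-1},\dots,x_1$, in that order:
$$\begin{aligned}
I(Y_m;S\mid T)&=\sum_{i=1}^nI(Y_m;x_i\mid x_{>i})\le\sum_{i=1}^nI(x_{<i},Y_m;x_i\mid x_{>i})\\
&=\sum_{i=1}^n\Big[\sum_{j<i}I(x_j;x_i\mid x_{>j}^{-i})+I(Y_m;x_i\mid X^{-i})\Big].
\end{aligned}$$
By Lemma 12(d) and (4), each bracket is at most $(n+m)\delta$. Hence
$$I(Y_m;S\mid T)\le(n+m)\,\sigma_n.\tag{5}$$

Given $(S,T,Y_t)$, both $y_{t+1}$ and the real test point $z_{n+1}$ have law $p_n(\cdot\mid S)$. Therefore
$$a_t:=I(y_{t+1};S\mid T,Y_t)=I(z_{n+1};S\mid T,Y_t)=\mathrm{Exc}_n(\pi,\mathcal A_t),$$
where the last step is the equality case of (2). The sequence $(a_t)$ is nonincreasing. Indeed, $z_{n+1}$ and $y_{t+1}$ are independent given $(S,T,Y_t)$, so
$$a_{t+1}\le I(z_{n+1};S,y_{t+1}\mid T,Y_t)=a_t.$$
By the chain rule and (5) with $m=k+1$,
$$(k+1)\,a_k\le\sum_{t=0}^ka_t=I(Y_{k+1};S\mid T)\le(n+k+1)\,\sigma_n.$$
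Since $k+1\ge n/\varepsilon$, we conclude that $a_k\le(1+\varepsilon)\sigma_n$.

The last assertion of the theorem is the case $\varepsilon=1$, combined with Lemma 4(b). ∎

**Proof of Proposition 9.** Here $\ell_j=\log M+(1-1/M)^j\log2$. Thus $\sigma_n=h(1-1/M)^{n-1}\log2$, which lies between $h(1-h)\log2$ and $h\log2$. The curve is convex, so $\ell_0-\ell_n\ge\sigma_n$. Let $G$ be $\ell_0$ minus the expected test loss of $q=q_{\hat\theta}$. Then
$$G\ge(1-x)\sigma_n\ge(1-x)h(1-h)\log2\ge0.$$

The cell of the test point is uniform and independent of $\hat\theta$, so predicting it costs at least $\log M$. It follows that
$$G\le\frac1M\,\mathbb E\sum_{u=1}^M\log\big(2q(\omega_u\mid u)\big).$$
Let $b_u=|2q(1\mid u)-1|$ and $t=h^{1/3}$. The attack declares a record with cell $u$ to be a member when $b_u>t$.

A cell observed in $S$ contributes at most $\log(1+b_u)$ to the sum. This is at most $\log2$, and also at most $t+1\{b_u>t\}\log2$. For an unobserved cell, $\omega_u$ is a fair bit given $(S,\hat\theta)$. Its contribution has conditional mean $\frac12\log(1-b_u^2)\le-b_u^2/2$.

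At most $n$ cells are observed, so the expected fraction of cells that are both flagged and unobserved is at least $\mathrm{FPR}-h$. We obtain
$$G\le h\,(t+\mathrm{TPR}\cdot\log2),\qquad0\le G\le h\log2-\frac{t^2}2(\mathrm{FPR}-h).$$
The first inequality gives $\mathrm{TPR}\ge1-x-h-t/\log2\ge1-x-3t$. The second gives $\mathrm{FPR}\le h+2t\log2\le3t$. ∎

**Proof of Theorem 10.** For $x\le1$, the lower bound follows from Proposition 9 by letting $M\to\infty$. For $x>1$ it is trivial.

For the upper bound we may assume that $\sigma\le1$. Put $\varepsilon=\sigma^{1/3}$ and $w=\min\{1,x/(1+\varepsilon)\}$. With probability $w$, run the procedure of Theorem 8. Otherwise, release $p_n(\cdot\mid S)$. The excess loss is at most $w(1+\varepsilon)\sigma_n\le x\sigma_n$. By convexity of total variation and Lemma 4(b), the advantage is at most
$$1-w+\sqrt{(1+1/\varepsilon)\,\sigma/2}.$$
We have $1-w\le(1-x)_++\varepsilon$, and the square root is at most $\sqrt{\sigma/\varepsilon}=\varepsilon$. ∎

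## Appendix D. Proofs of Section 5

We use one consequence of the lemma of Borell (1974). There is a universal $c_0>0$ such that $\mathbb E|\xi-\mathbb E\xi|\ge c_0\sqrt{\mathrm{Var}\,\xi}$ for every real random variable $\xi$ with a log-concave density.

**Proof of Theorem 11.** (i) The attacker draws an independent reference sample $R$ of size $m\ge0$ from $P$. Put $N=m+K$, $\bar p=\mathbb E[P\mid R]$ and $q=q_{\hat\theta}$. The attack flags the set $B=\{u:q(u)>\bar p(u)\}$.

Let $\hat P_n$ be the empirical distribution of $S$. By Dirichlet conjugacy,
$$\mathbb E[P\mid R,S,\hat\theta]=\frac{N\bar p+n\hat P_n}{N+n}.$$
Since $B$ is a function of $(R,\hat\theta)$, this gives
$$n\,\Delta_n(\pi,\mathcal A)\ge n\,\mathbb E[\hat P_n(B)-P(B)]=N\,\mathbb E[P(B)-\bar p(B)].$$
By the choice of $B$,
$$P(B)-\bar p(B)\ge\|q-\bar p\|_{TV}-\|q-P\|_{TV}\ge\|P-\bar p\|_{TV}-2\|q-P\|_{TV}.$$

Given $R$, each $P(u)$ has a Beta law with both parameters at least $1$. It is therefore log-concave, and its variance is $\bar p(u)(1-\bar p(u))/(N+1)$. By Borell's lemma and the concavity of $C_K$,
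$$\mathbb E\|P-\bar p\|_{TV}\ge\frac{c_0\,\mathbb E\,C_K(\bar p)}{2\sqrt{N+1}}\ge\frac{c_0\,\mathbb E\,C_K(P)}{2\sqrt{N+1}}.$$
Under the prior, $\mathbb P(P(u)>t)=(1-t)^{K-1}$. Hence $P(u)\in[1/(4K),1/2]$ with probability at least $1/4$, and so $\mathbb E\,C_K(P)\ge\sqrt K/12$. For a universal $c_1>0$, we have shown that
$$n\,\Delta_n(\pi,\mathcal A)\ge N\big(c_1\sqrt{K/N}-2\alpha\big).$$
If $\alpha\le c_1/3$, we may choose $N=\lfloor Kc_1^2/(9\alpha^2)\rfloor\ge K$. The right side is then at least $N\alpha\ge c_1^2K/(18\alpha)$. This proves (i) with $c=\min\{c_1/3,\,c_1^2/18\}$.

(ii) Write $p=p_{n-1}(\cdot\mid S^{-n})$. Then $p_n(\cdot\mid S)-p=(1_{z_n}-p)/(n+K)$, where $1_z$ is the point mass at $z$. Bounding KL by the $\chi^2$ divergence gives
$$\sigma_n\le\frac{n\,\mathbb E[1/p(z_n)-1]}{(n+K)^2}=\frac{n(K-1)}{(n+K)^2}\le\frac{K-1}n.\tag{6}$$
The same bound, with the posterior variances, gives $\mathbb E\,\mathrm{KL}(P\|p_n(\cdot\mid S))\le(K-1)/(n+K+1)$. Consequently,
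$$\mathbb E\,\mathrm{KL}(P\|q)=\mathbb E\,\mathrm{KL}\big(P\,\|\,p_n(\cdot\mid S)\big)+\mathrm{Exc}_n(\pi,\mathcal A)\le\frac{(1+x)K}n.$$
By Pinsker's inequality, (i) applies with $\alpha=\sqrt{(1+x)K/n}$. Together with (6), this proves (ii). ∎
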